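# STRONG REGULARITY, COVARIANT HESSIANS, AND THE MORSE LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critical point of a nonsmooth function is strongly regular when it moves in a unique and Lipschitz way under tilts. We show that near such a point, a finite weakly convex function on $\mathbb R^n$ is a constant plus a nondegenerate quadratic form, up to a homeomorphic change of variables. When the index $k$ satisfies $\min\{k,n-k\}=2$, we also assume that the function is semi-algebraic or twice epi-differentiable. The other indices need no further assumption. For semi-algebraic weakly convex functions, strong regularity is equivalent to the persistence of this normal form under small quadratic perturbations.

**Key words:** variational analysis, strong regularity, tilt stability, Morse lemma, weak convexity, partial smoothness, generalized Hessian

## 1 Introduction

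A nonsingular Hessian tells us two things about a critical point of a smooth function. The point responds in a Lipschitz fashion to perturbations, and, by the Morse lemma, the function is quadratic in suitable coordinates. Variational analysis takes the first property as a definition, namely Robinson's "strong regularity" [26]. At minimizers of prox-regular, subdifferentially continuous functions, it amounts to "tilt stability" [25, 7]. Our subject is the second property.

Lewis and Zhang [19] found a setting in which nonsmooth stability is entirely classical. If such a function is partly smooth, and zero lies in the relative interior of the subdifferential, then the generalized Hessian reduces to one quadratic form, the covariant Hessian on the active manifold. This description is lost where the active manifold changes under tilts, although strong regularity often survives there. We ask whether a strongly regular critical point still has the shape of a classical one.

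The nonsmooth Morse lemmas known to us start from extra structure. They assume closeness to a fixed quadratic form [15], monotonicity relative to a linear splitting of the space [8], or a selection of smooth functions with strict complementarity [16, 1]. Strong regularity supplies none of these. Its known topological consequences concern indices and homology. Kojima [18] attached an index to strongly stable points of nonlinear programs. Guerra and Tione [13] proved Šverák's conjecture on the constancy of the Hessian index. For definable prox-regular functions, Ouyang and Milzarek [24] gave a topological criterion for metric regularity to be strong. Homology, however, does not determine the shape of a critical point (Example 2.8).

There are two main results. Theorem 5.4 is a Morse lemma, with a homeomorphic change of variables, at strongly regular critical points of finite weakly convex functions. If the index $k$ satisfies $\min\{k,n-k\}=2$, it requires the function to be semi-algebraic or twice epi-differentiable. We do not know whether that requirement can be removed. Theorem 6.2 is a converse, which for semi-algebraic functions characterizes strong regularity in every dimension and index.

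The main new step is a Lefschetz-type theorem for functions with bi-Lipschitz gradients (Section 3). It follows the method of Andreotti and Frankel [2], using the area formula in place of Sard's theorem, as Fu does [11]. Recognition theorems for open manifolds then identify the critical level set. We join different scales by Brown's stretching argument [4], and pass from the level set to the function in the spirit of King [17].

## 2 Definitions and smooth reduction

Our variational terminology is that of [27]. We write $B_r$ for the open ball of radius $r$ about the origin. For $0\le k\le n$ we set $l=n-k$ and

$$Q_k(y,z)=|z|^2-|y|^2\qquad(y\in\mathbb R^k,\ z\in\mathbb R^l).$$

**Definition 2.1.** A function $f$ is *weakly convex* near $\bar x$ if it is finite there and $f+\frac\rho2|\cdot|^2$ is convex there for some $\rho>0$. A point $\bar x$ with $0\in\partial f(\bar x)$ is a *strongly regular* critical point if $(\partial f)^{-1}$ has a single-valued Lipschitz localization $S$ around $0$ for $\bar x$.

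For example, a finite convex function composed with a $C^2$-smooth map is weakly convex near every point. The next notion goes back to Morse [23].

**Definition 2.2.** The point $\bar x$ is a *Morse point of index $k$* for $f$ if there is a homeomorphism $\Phi$ from a neighborhood of $0$ in $\mathbb R^n$ onto a neighborhood of $\bar x$ with $\Phi(0)=\bar x$ and $f\circ\Phi=f(\bar x)+Q_k$.

**Lemma 2.3 (Sliding).** Suppose two continuous functions $u_0,u_1$ on an open set increase strictly along the orbits of a locally Lipschitz vector field. Pair $x$ with $x'$ when they lie on one orbit and $u_0(x)=u_1(x')$. This pairing is a homeomorphism between two open sets.

*Proof.* Strict monotonicity makes the pairing one-to-one. If $x'$ is reached from $x$ at time $t$, then $u_1-u_0(x)$ has opposite signs at the times $t\pm\epsilon$. This persists for nearby starting points, which gives openness and continuity. The inverse is treated symmetrically. □

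Now let $f$ be weakly convex near a critical point $\bar x$. We normalize $\bar x=0$ and $f(0)=0$, and redefine $f$ to be $+\infty$ outside a small closed ball. Fix $0<\lambda<1/(2\rho)$. The Moreau envelope

$$e(x)=\min_w\Big\{f(w)+\frac1{2\lambda}|w-x|^2\Big\}$$

has a Lipschitz gradient, and

$$v=\nabla e(x)\iff v\in\partial f(x-\lambda v).\tag{1}$$

Thus $e$ and $f$ have the same critical points, and $e(0)=0$.

**Proposition 2.4 (Smooth reduction).** If $0$ is an isolated critical point of $f$, then $f\circ\Phi=e$ for a homeomorphism $\Phi$ between neighborhoods of $0$ that fixes $0$.

*Proof.* Let $v=\nabla e(x)$ and $w\in\partial f(x)$. Weak convexity and (1) give $\langle w-v,\lambda v\rangle\ge-\rho\lambda^2|v|^2$, so $\langle w,v\rangle\ge\frac12|v|^2$. Hence both $e$ and $f$ increase at rate at least $\frac12|\nabla e|^2$ along the orbits of $\nabla e$. We apply Lemma 2.3 on a small punctured ball.

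Given a small $\epsilon>0$, there is $\eta>0$ such that both functions change by at least $\eta$ along any orbit crossing $\bar B_\epsilon\setminus B_{\epsilon/2}$. Take $0\neq x\in B_{\epsilon/2}$ with $|e(x)|+|f(x)|<\eta$. Follow its orbit in the direction that moves $f$ toward the value $e(x)$.

If that value were not attained within $B_\epsilon$, the orbit would stay in $B_\epsilon$ forever and so converge to $0$. Both functions would tend strictly monotonically to zero. Then $e(x)$ would lie strictly between $f(x)$ and $0$, and the value would be attained after all.

The same argument applies with $e$ and $f$ interchanged. So the pairing and its inverse are defined near $0$, and extend continuously by fixing $0$. □

**Definition 2.5.** A *potential* is a $C^1$ function $h$, defined on a ball about $0$ or on $\mathbb R^n$, with $h(0)=0$ and $\nabla h(0)=0$, such that for some constants $\mu,L>0$,

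$$\mu|x-x'|\le|\nabla h(x)-\nabla h(x')|\le L|x-x'|.$$

It is *entire* if its domain is $\mathbb R^n$. A *blow-up* of $h$ is a $C^1_{\rm loc}$ limit of the functions $h_r=r^{-2}h(r\,\cdot)$ along a sequence $r\downarrow0$.

By the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence. The blow-ups form a compact set of entire potentials with the same constants.

If $0$ is a strongly regular critical point of $f$, then $(\nabla e)^{-1}=S+\lambda I$ locally, by (1). So $e$ is a potential on a small ball.

By the *flow* of $h$ we mean that of $\nabla h/|\nabla h|^2$. It changes $h$ at unit rate and satisfies

$$\Big|\frac{d}{dt}|x|^2\Big|\le\frac2\mu.\tag{2}$$

We need some Morse theory for functions $u$ with locally Lipschitz gradient [5, 20]. Call a critical point $a$ *simple* if $\nabla u$ is differentiable at $a$ with invertible derivative $A$. Let $q$ be the quadratic Taylor polynomial, and let $\chi$ be a smooth cutoff equal to $1$ near $0$. For small $\delta$, the function

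$$u+\chi\big((\cdot-a)/\delta\big)(q-u)$$

equals $q$ near $a$. It has no new critical points, since its gradient on the modified region is $A(x-a)+o(|x-a|)$. We call this *straightening*. It shows that, under the Palais–Smale condition, passing a simple critical point attaches one cell, whose dimension is the number of negative eigenvalues of $A$.

The *critical groups* of $u$ at $a$ are the rational local homology groups of $\{u\le u(a)\}$ at $a$. They are topological invariants and vanish at noncritical points. For $Q_k$ at $0$ they have rank one, concentrated in degree $k$. They are unchanged by $C^1$-small perturbations for which $a$ remains the only critical point in a fixed closed ball. At an isolated critical point, the alternating sum of their ranks is the local degree of $\nabla u$.

The next result is essentially contained in [13].

**Proposition 2.6 (The index).** For each potential $h$ there is an integer $k$, its *index*, such that $\nabla^2h$ has $k$ negative and $l$ positive eigenvalues wherever it exists. The critical groups of $h$ at $0$ are those of $Q_k$, and every blow-up of $h$ has index $k$.

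*Proof.* The functions $x\mapsto h(a+x)-h(a)-\langle\nabla h(a),x\rangle$ depend continuously on $a$ and have only the critical point $0$. So their critical groups are independent of $a$.

Where $\nabla^2h(a)$ exists, which is almost everywhere, it is invertible. Linear interpolation to the Taylor polynomial then identifies these groups with those of the Hessian form. Rescaling and passing to a blow-up preserve the groups. □

The *index* of a strongly regular critical point of $f$ is that of $e$. It is also the number of negative eigenvalues of the symmetric matrix $\nabla S(v)$, at any point of differentiability $v$ near $0$. Indeed, by weak convexity each eigenvalue $\sigma$ satisfies $\sigma\ge-\rho\sigma^2$. Thus $\sigma\ge0$ or $\sigma\le-1/\rho$, and adding $\lambda$ does not change the count.

**Example 2.7 (No linear splitting).** On $\mathbb C$, let $h(re^{i\theta})=r^2\cos\beta$, where $\beta=2\theta+\alpha\log r$. Its gradient at $\zeta$ is $2\bar\zeta|\zeta|^{-i\alpha}-\alpha\zeta\sin\beta$. For small $\alpha>0$ this is a small Lipschitz perturbation of a bi-Lipschitz map, so $h$ is a potential. Yet $h$ changes sign infinitely often near $0$ on every ray. Moreover $h_r=-h$ for $r=e^{-\pi/\alpha}$, so the zero matrix is a convex combination of limiting Hessians.

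**Example 2.8 (Homology is not enough).** The sphere $S^4$ contains a compact contractible smooth 4-manifold $P$ whose boundary is not simply connected [21]. Choose a smooth function on $S^4$ with regular value zero that is nonpositive exactly on the union of $P$ and a disjoint closed ball. Extend it to a function $h$ on $\mathbb R^5$, positively homogeneous of degree two.

Then $\nabla h$ is Lipschitz, $|\nabla h(x)|\ge\mu|x|$ for some $\mu>0$, and the critical groups are those of $Q_1$. But $0$ is not a Morse point, since one end of the punctured zero set has fundamental group $\pi_1(\partial P)$.

## 3 Level sets of entire potentials

In this section $G$ is an entire potential of index $k$. The idea is to divide $G$ by a convex function of linear growth and apply Morse theory to the quotient.

**Theorem 3.1 (Lefschetz property).** Given $c\in\mathbb R$ and $R>0$, there is a function

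$$\psi(x)=|x|-\langle v,x\rangle-b,\qquad |v|<\tfrac12,\quad b>2R,$$

such that $u=(c-G)/\psi$, defined on $\Omega=\{\psi>0\}$, has the following property. For all $\Lambda>0$ outside a discrete set, $\{0\le u\le\Lambda\}$ is obtained up to homotopy

1. from $\{u=0\}$ by attaching finitely many cells of dimension at least $l$, and
2. from $\{u=\Lambda\}$ by attaching finitely many cells of dimension at most $k$.

Note that $\{\psi\le0\}$ is compact and contains $\bar B_R$ in its interior.

*Proof.* For $x\ne0$ and $t>0$, define

$$w=t\nabla G(x)+\frac{x}{|x|},\qquad \Theta(x,t)=\big(w,\ t(G(x)-c)+|x|-\langle w,x\rangle\big).$$

The map $\Theta$ is locally Lipschitz between spaces of dimension $n+1$. Where $\nabla^2G(x)$ exists, put $H=t\nabla^2G(x)+\nabla^2|x|$. Then

$$\det\nabla\Theta=\det\begin{pmatrix}H&\nabla G\\-x^TH&G-c-\langle\nabla G,x\rangle\end{pmatrix}=(G(x)-c)\det H.$$

By the area formula, we can choose $(v,b)$ in the stated range so that, at every solution of $\Theta(x,t)=(v,b)$, the Hessian $\nabla^2G(x)$ exists, $G(x)\ne c$, and $H$ is invertible. This equation is equivalent to

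$$t\nabla G(x)+\nabla\psi(x)=0,\qquad t(G(x)-c)+\psi(x)=0.\tag{3}$$

Give $\Omega$ the Riemannian metric $|dx|/\psi$. It is complete, because $\log\psi:\Omega\to\mathbb R$ is proper and is Lipschitz for this metric. The norm of $du$ in this metric is $|\nabla G+u\nabla\psi|$.

Consider a sequence in $\{0\le u\le\Lambda\}$ along which this norm tends to zero. It is bounded, since $|\nabla G(x)|\ge\mu|x|$. Along a subsequence, the points converge to some $x$ and the values of $u$ to some $s\ge0$, with

$$\nabla G(x)+s\nabla\psi(x)=0,\qquad G(x)-c+s\psi(x)=0.$$

Since $\psi(x)\ge0$, we have $x\ne0$, and therefore $s>0$. So (3) holds with $t=1/s$. It follows that $G(x)\ne c$, and hence $x\in\Omega$. This proves the Palais–Smale condition, and shows that $0$ is a regular value of $u$.

At a critical point $x$ with value $s$ we have

$$\nabla^2u(x)=-\frac{\nabla^2G(x)+s\nabla^2\psi(x)}{\psi(x)}=-\frac{sH}{\psi(x)}.$$

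So the critical points are simple, and finitely many lie in each set $\{0\le u\le\Lambda\}$. Since $\psi$ is convex, $\nabla^2u(x)$ has at least $l$ negative eigenvalues. For regular values $\Lambda$, Morse theory for $u$ and for $-u$ gives the two assertions. □

**Corollary 3.2 (Homological dimension).** If $c<0$, then $H_j(\{G=c\};\mathcal L)=0$ for all $j\ge k$ and all local coefficient systems $\mathcal L$.

*Proof.* By (2), the flow identifies $N=\{G<c\}$ with $\{G=c\}\times\mathbb R$. Let $\alpha\in H_j(N;\mathcal L)$ be carried by a compact set $P\subset N\cap B_R$. Choose $\psi$ by Theorem 3.1, and a regular value $\Lambda>0$ exceeding the maximum of $u$ on $\{\psi=1\}$. The open set

$$A=\{G-c+\Lambda\max(\psi,0)<0\}\subset N$$

contains $P$ and misses $\{\psi=1\}$. We have $N=A\cup\{u>0\}$ and $A\cap\{u>0\}=\{u>\Lambda\}$. Excision and part 2 of the theorem give

$$H_{j+1}(N,A;\mathcal L)\cong H_{j+1}(\{u\ge0\},\{u\ge\Lambda\};\mathcal L)=0.$$

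Hence $H_j(A;\mathcal L)\to H_j(N;\mathcal L)$ is injective.

Now flow $P$ downward for time $\tau$. On its image, $G\le c-\tau$ and $|x|^2\le R^2+2\tau/\mu$. For large $\tau$ the image therefore lies in $A\cap\{\psi>1\}$.

Thus $\alpha$ comes both from $A\cap\{\psi<1\}$ and from $A\cap\{\psi>1\}$. These two sets give complementary summands of $H_j(A;\mathcal L)$, so injectivity forces $\alpha=0$. □

## 4 Morse fillings

In this section we assume $1\le k\le l$, and write $\Gamma=S^{k-1}\times S^{l-1}$.

**Definition 4.1.** Let $h$ be a potential of index $k$ whose domain contains $\bar B_1$. A *Morse filling* of $h$ is a function $\varphi$ with locally Lipschitz gradient such that:

1. $\varphi-h$ has compact support in $B_1$, and $|\varphi|<L$ on $\bar B_1$;
2. $\varphi$ has exactly one critical point, and near it $\varphi=Q_k$ in some affine coordinates $(y,z)$.

Fillings exist. Choose a point $a$ near $0$ where $\nabla^2h$ exists, and a cutoff $\chi$ supported in $B_1$ and equal to $1$ on $B_{1/2}$. For $a$ small enough, the function

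$$h-\chi\cdot\big(h(a)+\langle\nabla h(a),\cdot-a\rangle\big)$$

has only the critical point $a$, and we straighten it there.

We regard the coordinates $(y,z)$ as part of the filling. The flow of $\varphi$ is taken in a metric that is standard in these coordinates near the critical point, and Euclidean outside a compact subset of $B_1$.

Let $C_t=(\Gamma\times[0,t])/(\Gamma\times\{0\})$ be the closed cone of radius $t$, let $C_t^\circ$ be the corresponding open cone, and let $C_\infty$ be the infinite cone. A *chart* for $\varphi$ is an embedding of some $C_t$ in $\{\varphi=0\}$ that sends $(y,z,s)$ to $(sy,sz)$ for small $s$. By invariance of domain, a chart maps $C_t^\circ$ onto a relatively open set.

We will use the following results from geometric topology.

**Theorem 4.2 (Recognition).**

1. A contractible $m$-manifold without boundary, assumed simply connected at infinity if $m\ge3$, is homeomorphic to $\mathbb R^m$.
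2. Let $Y$ be a connected smooth manifold of dimension at least $4$ with compact boundary, and with $\pi_1(Y)$ trivial or infinite cyclic. Suppose that $\partial Y\to Y$ is a homotopy equivalence and that $Y$ has one end. Suppose also that the fundamental group at infinity is stable and maps isomorphically onto $\pi_1(Y)$. Then $Y$ is homeomorphic to $\partial Y\times[0,\infty)$.
3. If a knot of winding number one in a solid torus has a nontrivial Dehn surgery yielding a solid torus, then it is isotopic to the core.

*Proof.* Part 1 is classical for $m\le2$. See [9, 22] for $m=3$, [10] for $m=4$, and [29] for $m\ge5$. For part 2, see [28], and [14] in dimension $4$. In part 3 the knot is a closed braid by [12, Thm. 1.1], and that braid has one strand. □

**Theorem 4.3 (Zero sets of fillings).** Let $\varphi$ be a Morse filling of an entire potential $G$ of index $k$. If $k=2$, suppose that $G$ is positively homogeneous of degree two. Then some chart maps $C_\infty$ onto $\{\varphi=0\}$.

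*Proof.* Remove a small open standard cone from $\{\varphi=0\}$. What remains is an orientable $C^1$, and hence smoothable, manifold $Y$ with boundary $\Gamma$. We must show that $Y\cong\Gamma\times[0,\infty)$.

The flow gives the usual description of the levels $X_\pm=\{\varphi=\pm L\}=\{G=\pm L\}$:

$$X_-\cong(S^{k-1}\times D^l)\cup_\Gamma Y,\qquad X_+\cong(D^k\times S^{l-1})\cup_\Gamma Y.\tag{4}$$

*Step 1: the core $S^{k-1}\to X_-$ is a homotopy equivalence.* By Morse theory, attaching a $k$-cell to $X_-$ along the core gives a space homotopy equivalent to $\mathbb R^n$. So the core map is a homology isomorphism.

If $k\ge3$, then $X_-$ is simply connected, and Whitehead's theorem applies. If $k=1$, then $X_-$ has two components. Each is a retract of the contractible space just constructed, and so is contractible.

Suppose $k=2$. By Euler's identity, zero is a regular value of $G$ on the unit sphere. Radial projection therefore identifies $X_-$ with the interior of a compact manifold, so $X_-$ has the homotopy type of a finite complex. Let $\pi=\pi_1(X_-)$.

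Corollary 3.2 with coefficients $\mathbb Z\pi$ shows that the universal cover is contractible. With arbitrary coefficients, it then shows that $\pi$ has homological dimension at most one. The augmentation ideal of $\mathbb Z\pi$ is thus flat and finitely presented, and hence projective. A finitely generated group of cohomological dimension at most one is free [30]. Since $H_1(X_-)=\mathbb Z$ is generated by the core, the claim follows.

*Step 2: loops near infinity.* Suppose $l\ge3$, and fix a large $R$. We claim that any loop $\gamma$ in $Y$ that lies sufficiently far out, and is null-homotopic in $X_-$ under (4), is null-homotopic in $Y\setminus B_R$.

Choose $\psi$ and $\Omega$ by Theorem 3.1 with $c=0$. Choose $\tau>L$ exceeding $|G|$ on $\{\psi\le0\}$. By (2), if $\gamma$ is far enough out, it stays in $\Omega$ while flowing down to the level $\{G=-\tau\}$. That level lies in $\Omega$, and the loop contracts within it.

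So $\gamma$ bounds a disc in $\Omega\cap\{G\le0\}$. By compactness, the disc lies in some set $\{0\le u\le\Lambda\}$. This set is obtained from $\{u=0\}$ by attaching cells of dimension at least three. Hence $\gamma$ contracts in $\{u=0\}\subset Y\setminus B_R$.

*Step 3: the case $k=1$.* By Steps 1 and 2 and Theorem 4.2(1), each component of $X_-$ is homeomorphic to $\mathbb R^l$. By (4), $Y$ is obtained by removing from each component the interior of a ball with bicollared boundary. The generalized Schoenflies theorem [3] gives the result.

*Step 4: the case $k\ge2$ and $l\ge3$.* The inclusion $\Gamma\to S^{k-1}\times D^l$ is an isomorphism on fundamental groups. By van Kampen's theorem and Step 1, so are the inclusions $\Gamma\to Y\to X_-$. Excision in the universal cover of (4) now shows that $\Gamma\to Y$ is a homotopy equivalence. The group $\pi_1(Y)$ is trivial or infinite cyclic.

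By duality, $H^j_c(Y)\cong H_{n-1-j}(Y,\Gamma)=0$ over every field. Therefore

$$H^j(Y)\cong\varinjlim_{P\text{ compact}}H^j(Y\setminus P).$$

Taking $j=0$ shows that $Y$ has one end. Taking $j=1$, with coefficients $\mathbb Z/p$ for each prime $p$, shows that $\pi_1(U)\to\pi_1(Y)$ is onto for every connected neighborhood $U$ of infinity.

By Step 2, we can choose a cofinal sequence of such neighborhoods $U_1\supset U_2\supset\cdots$ so that the image of $\pi_1(U_{i+1})$ in $\pi_1(U_i)$ maps isomorphically onto $\pi_1(Y)$. This is the required stability at infinity, so Theorem 4.2(2) applies.

*Step 5: the case $k=l=2$.* By homogeneity, $Y\setminus B_1$ is the product of a closed surface and a ray. Adding that surface at infinity gives compact manifolds $\bar Y$ and $\bar X_\pm$.

By Step 1 for $G$ and $-G$, both $\bar X_\pm$ are orientable 3-manifolds homotopy equivalent to a circle. They are therefore solid tori, by the loop theorem and the Poincaré conjecture [22]. The core in (4) has winding number one in $\bar X_-$, and $\bar X_+$ arises from it by a nontrivial surgery. By Theorem 4.2(3), $\bar Y\cong\Gamma\times[0,1]$. □

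**Lemma 4.4 (Stretching).** Let $j$ be a chart on $C_3$, and let $J$ be a chart on $C_\infty$ whose image contains $j(C_3)$. Then $j|_{C_2}$ extends to a chart on $C_\infty$ with the same image as $J$.

*Proof.* The two charts agree on some $C_\epsilon$. Let $\sigma$ be a homeomorphism of the zero set that is radial in the chart $j$, is the identity near the vertex and outside $j(C_3)$, and maps $j(C_\epsilon)$ onto $j(C_2)$. Reparametrize $\sigma\circ J$ radially. □

The same argument applies to collars of a compact boundary that agree near that boundary.

## 5 The Morse lemma

We now pass from the blow-ups of a potential to the potential itself. In the next two lemmas we continue to assume $1\le k\le l$.

**Lemma 5.1 (Perturbing a filling).** Let $\varphi$ be a Morse filling of an entire potential $G$. Suppose potentials $h_i$, with the same constants and index, converge to $G$ in $C^1_{\rm loc}$. Given $R>1$, for all large $i$ there is a Morse filling $\varphi_i$ of $h_i$ and a homeomorphism between relatively open parts of $\{\varphi=0\}$ and $\{\varphi_i=0\}$ with the following properties. The two parts contain all points of these sets in $\bar B_R$. The homeomorphism moves points by less than $1$, and is the identity near the critical point.

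*Proof.* Let $\chi$ be a cutoff supported in $B_1$ and equal to $1$ near the critical point. Put

$$\varphi_i=\varphi+(1-\chi)(h_i-G).$$

These functions equal $\varphi$ near the critical point and converge to $\varphi$ in $C^1(\bar B_{R+1})$. For large $i$ they are therefore fillings of $h_i$, and they increase at rate at least $\frac12$ along the flow of $\varphi$ in $B_{R+1}$. Apply Lemma 2.3. The sliding time vanishes near the critical point and tends uniformly to zero elsewhere. □

Set $T=(2+2L/\mu)^{1/2}$. By (2), an orbit segment of a potential or filling that has duration at most $L$ and meets $B_1$ lies in $B_T$.

**Lemma 5.2 (Charts at every scale).** Let $h$ be a potential of index $k$. If $k=2$, suppose that its blow-ups are positively homogeneous of degree two. Then there is $K_1$ with the following property. For each $N$ there is $K(N)$ such that, for all sufficiently small $r$, the function $h_r$ has a Morse filling $\varphi$ and a chart $j:C_4\to B_{K(N)}$ satisfying

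$$\{\varphi=0\}\cap\bar B_T\subset j(C_1^\circ),\qquad j(C_2)\subset B_{K_1},\qquad \{\varphi=0\}\cap\bar B_N\subset j(C_3^\circ).\tag{5}$$

*Proof.* By Theorem 4.3, each blow-up $G$ has a filling with a surjective chart. After radial reparametrization, the first inclusion holds with $T+2$ in place of $T$. By Lemma 5.1, all blow-ups near $G$ have fillings with charts on $C_3$ that lie in a common ball and satisfy the first inclusion with $T+1$. Since the set of blow-ups is compact, a single ball $B_{K_1-1}$ serves for all of them.

By Theorem 4.3 and Lemma 4.4, the restriction of each such chart to $C_2$ extends to a surjective chart. Reparametrizing beyond radius $2$, we can arrange the third inclusion with $N+1$.

If no $K(N)$ existed, there would be scales $r_i\to0$ at which the conclusion fails with the bound $i$. A subsequence of $h_{r_i}$ converges to a blow-up. Lemma 5.1 transfers the chart just constructed, restricted to $C_4$, to these functions. The transferred charts satisfy (5) and have uniformly bounded images, a contradiction. □

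**Theorem 5.3 (Morse lemma: bi-Lipschitz gradients).** Let $h$ be a potential of index $k$. If $\min\{k,l\}=2$, suppose that $h_r$ converges pointwise as $r\downarrow0$. Then $0$ is a Morse point of index $k$ for $h$.

*Proof.* Replacing $h$ by $-h$, we may assume $k\le l$. If $k=0$, then $h$ is strongly convex, and $x\mapsto\sqrt{h(x)}\,x/|x|$ gives the coordinates. So assume $k\ge1$. If $k=2$, the blow-up is unique and hence homogeneous. Lemma 5.2 thus applies in all cases.

Put $K=K(2K_1)$. Replacing $h$ by $h_r$ for a small $r$, we may assume two things. The lemma holds with $N=2K_1$ at every scale $s\le1$, and it holds with $N=K$ at scale $1$. We may also assume that the domain contains all the orbit segments used below.

Let $\varphi$ and $j$ be the filling and chart for $N=K$ at scale $1$. Define

$$Z=\{h=0\}\setminus\{0\},\qquad W=\big(j(C_3)\setminus B_1\big)\cup(Z\cap B_1).$$

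Then $W$ is a manifold containing $Z\cap\bar B_K$, and $W\cup\{0\}$ is compact. We identify $\partial W=j(\Gamma\times\{3\})$ with $\Gamma$.

*Step 1: $W\cong\Gamma\times(0,1]$.* Consider the chart for $N=2K_1$ at a scale $s$. Take a radial homeomorphism, supported between radii $1$ and $4$, that carries radius $3$ to radius $2$. By (5), its support misses the region where the filling differs from $h_s$. After rescaling, it therefore defines a homeomorphism $\theta_s$ of $Z$, compactly supported in $Z\cap B_{Ks}$, with

$$\theta_s(Z\cap B_{2K_1s})\subset B_{K_1s}.$$

The open collar $j(\Gamma\times(1,3])$ of $\partial W$ contains $W\setminus B_{K_1}$. Apply $\theta_{1/2},\theta_{1/4},\ldots,\theta_{2^{-i}}$ to it in turn. We obtain an open collar of $\partial W$ in $W$, unchanged near $\partial W$, that contains $W\setminus B_{2^{-i}K_1}$. Thus every compact subset of $W$ lies in such a collar.

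By the collar version of Lemma 4.4, any closed subcollar extends to a collar containing any prescribed compact set. Repeating this along an exhaustion of $W$ gives a homeomorphism $W\cong\Gamma\times(0,1]$. It respects the identification of $\partial W$ with $\Gamma\times\{1\}$.

*Step 2: a neighborhood with standard faces.* Let $p(x)$ be the point where the orbit of $x$ under the flow of $h$ reaches level zero, setting $p(x)=0$ if $x=0$ or the orbit tends to $0$. This map is continuous, by (2) and continuous dependence. Hence

$$E=\{x:\ |h(x)|\le L,\ p(x)\in W\cup\{0\}\}$$

is a compact neighborhood of $0$. Let $F_\pm=E\cap\{h=\pm L\}$.

Make the same construction with $\varphi$ and $j(C_3)$ in place of $h$ and $W\cup\{0\}$. We claim that it gives the same faces $F_\pm$. The two functions have the same levels $\pm L$. If an orbit from one of these levels to level zero avoids $B_1$, then it is common to both flows, and its endpoint is in $W$ exactly when it is in $j(C_3)$. Otherwise both orbits meet $B_1$. They then end in $B_T$, so the starting point belongs to both faces.

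The description (4), applied to $j(C_3)$, now gives homeomorphisms

$$F_-\cong S^{k-1}\times D^l,\qquad F_+\cong D^k\times S^{l-1}.\tag{6}$$

They extend the identifications of the boundaries with $\Gamma$ given by the flow.

*Step 3: the cone structure.* Form the compact space

$$\Sigma=F_-\cup(\Gamma\times[-1,1])\cup F_+.$$

Let $\tau:\Sigma\to[-1,1]$ equal $\pm1$ on $F_\pm$, and equal the second coordinate on the middle piece. By (6), the pair $(\Sigma,\tau)$ depends, up to homeomorphism, only on $k$ and $l$.

The map $p$ identifies $F_\pm\setminus p^{-1}(0)$ with $W=\Gamma\times(0,1]$. For $0<s\le1$, define an embedding $\kappa_s:F_\pm\to F_\pm$ as follows. It fixes $p^{-1}(0)$ and $\Gamma\times(0,s/2]$, and it compresses $\Gamma\times[s/2,1]$ affinely onto $\Gamma\times[s/2,s]$.

Define $\Psi:\Sigma\times(0,1]\to E\setminus\{0\}$ by two rules.

- For $(\gamma,t)\in\Gamma\times[-1,1]$, the point $\Psi((\gamma,t),s)$ lies at level $Lst$ on the orbit of $(\gamma,s)\in W$.
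- For $x\in F_\pm$, the point $\Psi(x,s)$ lies at level $\pm Ls$ on the orbit of $\kappa_s(x)$.

The rules agree on the overlaps, and $\Psi$ is continuous. Let $\sigma(x)$ be the collar coordinate of $p(x)$, with $\sigma(x)=0$ when $p(x)=0$. Each $x\in E\setminus\{0\}$ has exactly one preimage, whose last coordinate is

$$s=\max\{\sigma(x),\,|h(x)|/L\}.$$

This is a continuous function on the compact set $E$ that vanishes only at $0$. So $\Psi$ extends to a continuous bijection, and hence a homeomorphism, from the closed cone on $\Sigma$ onto $E$. It satisfies $h(\Psi(\xi,s))=Ls\,\tau(\xi)$.

Applied to $Q_k$ on $\{|Q_k|\le L,\ |y||z|\le1\}$, this construction yields the same function on the same cone. Composing the two homeomorphisms completes the proof. □

The nonsmooth statement follows.

**Theorem 5.4 (Morse lemma: strongly regular points).** Suppose $f$ is weakly convex near a strongly regular critical point $\bar x\in\mathbb R^n$ of index $k$. If $\min\{k,n-k\}=2$, suppose also that $f$ is semi-algebraic, or is twice epi-differentiable at $\bar x$ for $0$. Then $\bar x$ is a Morse point of index $k$ for $f$.

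*Proof.* By Proposition 2.4, it suffices to apply Theorem 5.3 to the potential $e$. We need only check the convergence of $e_r$ in the exceptional case.

If $f$ is semi-algebraic, then for each $x$ the function $r\mapsto e_r(x)$ is bounded and semi-algebraic, so it has a limit as $r\downarrow0$.

If $f$ is twice epi-differentiable, then the functions $f_r=r^{-2}f(r\,\cdot)$ epi-converge, and they are bounded below by $-\frac\rho2|\cdot|^2$. Their envelopes, which are the functions $e_r$, then converge pointwise by [27, Thm. 7.37]. □

**Corollary 5.5 (Two extra variables).** Suppose $f$ is weakly convex near a strongly regular critical point $\bar x$ of any index $k$. Then $(\bar x,0,0)$ is a Morse point of index $k+1$ for $f(x)+s^2-t^2$.

*Proof.* If $\min\{k,l\}\ne2$, apply Theorem 5.4 to $f$. Otherwise apply it to the enlarged function, for which that minimum equals $3$. □

## 6 Stability and covariant Hessians

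Under tilts, a strongly regular critical point may visit many active manifolds, of different dimensions. The index in Theorem 5.4 can be computed on any of them.

**Proposition 6.1 (Inertia of covariant Hessians).** Suppose $f$ is weakly convex near a strongly regular critical point of index $k$. Let $v$ be near $0$. Suppose $f$ is $C^2$-partly smooth at $x=S(v)$ relative to a manifold $\mathcal M$, with $v\in\operatorname{ri}\partial f(x)$. Then the covariant Hessian

$$H=\nabla^2_{\mathcal M}\big(f-\langle v,\cdot\rangle\big)(x)$$

is nonsingular and has exactly $k$ negative eigenvalues.

*Proof.* By [19, Thm. 2.8, Cor. 5.2], $\operatorname{gph}\partial f$ is a $C^1$ manifold near $(x,v)$, with tangent space

$$\{(w,z):\ w\in T_{\mathcal M}(x),\ z\in Hw+N_{\mathcal M}(x)\}.$$

Since $S$ is Lipschitz, this space contains no vector $(w,0)$ with $w\ne0$. Hence $H$ is nonsingular, and $\nabla S(v)=H^{-1}P_{T_{\mathcal M}(x)}$. The remark following Proposition 2.6 completes the proof. □

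For $k=0$, strong regularity is tilt stability [7]. The next result may thus be compared with [19, Thm. 6.3]. It uses no active manifold, and it covers saddle points.

**Theorem 6.2 (Strong regularity and Morse points).** Suppose $f$ is weakly convex near a critical point $\bar x\in\mathbb R^n$, and let $0\le k\le n$. Consider the following properties.

(a) The point $\bar x$ is strongly regular, with index $k$.

(b) There is a neighborhood $U$ of $\bar x$ such that, for every polynomial $q$ of degree at most two with sufficiently small coefficients, each critical point of $f+q$ in $U$ is a Morse point of index $k$.

(c) The point $\bar x$ is a Morse point of index $k$, and the generalized Hessian is nonsingular:

$$0\in\partial^2f(\bar x|0)(w)\ \Longrightarrow\ w=0.$$

Property (b) always implies (a). If $\min\{k,n-k\}\neq2$, then (a) and (b) are equivalent. If $f$ is semi-algebraic, then all three properties are equivalent, for every $k$.

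*Proof.* Take $\bar x=0$ and $q(x)=\frac12\langle Ax,x\rangle-\langle v,x\rangle$. Let $e^q$ be the Moreau envelope of $f+q$. For small $q$, it depends continuously on $q$ in $C^1$ near $0$.

(b)⇒(a). A Morse point has no other Morse point nearby, since the critical groups at nearby points vanish. So the critical points of $f+q$ in $U$ are isolated. By Proposition 2.4, the map $\nabla e^q$ has local degree $(-1)^k$ at each of them.

Choose a closed ball $D\subset U$ about $0$ containing no other critical point of $f$. For small $q$, the degree of $\nabla e^q$ on $D$ equals that of $\nabla e$, which is $(-1)^k$. Hence $f+q$ has exactly one critical point in $D$. In particular, $S(v)=(\partial f)^{-1}(v)\cap D$ is single-valued for small $v$.

If $S$ is not Lipschitz near $0$, there are pairs $v,v'$ arbitrarily near $0$, with distinct images $x,x'$, for which $|v-v'|/|x-x'|$ is arbitrarily small. A multiple of a reflection gives a symmetric matrix $A$, with norm equal to this ratio, such that $A(x-x')=v'-v$. Both $x$ and $x'$ are then critical for

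$$f+\tfrac12\langle A\,\cdot,\cdot\rangle-\langle v+Ax,\cdot\rangle,$$

a contradiction. So $0$ is strongly regular, and its critical groups show that its index is $k$.

(a)⇒(b), under either additional hypothesis. Near $(0,0)$, the inclusion $w\in\partial(f+q)(x)$ reads $x=S(v+w-Ax)$. By the contraction principle, for small $q$ the function $f+q$ has a unique critical point in a fixed neighborhood. That point is strongly regular and depends continuously on $q$. Its index is $k$, by the stability of the critical groups of the translated envelopes $e^q$. Now apply Theorem 5.4.

Finally, suppose $f$ is semi-algebraic. Nonsingularity of the generalized Hessian is equivalent to metric regularity of $\partial f$ at $(0,0)$ [27, Thm. 9.43]. So (a)⇒(c) follows from Theorem 5.4.

For (c)⇒(a) we use a degree argument (compare [24]). By (1), $(\nabla e)^{-1}$ has the Aubin property, so $\nabla e$ is open on a ball about $0$. Being semi-algebraic, it has finite fibers of uniformly bounded size over a dense set of values. Openness extends this bound to all fibers.

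An open map with discrete fibers on a ball has nonzero local degrees of a single sign [31]. The local degree at $0$ is $(-1)^k$, so each small $v$ has exactly one preimage in a small ball. By (1) and the Aubin property, $(\partial f)^{-1}$ has a single-valued Lipschitz localization. The critical groups again identify the index as $k$. □

The additional hypothesis for $\min\{k,n-k\}=2$ enters only through Steps 1 and 5 of Theorem 4.3, where it ensures that certain level sets have finite topological type. Without it, we have proved the normal form for these indices only after adding the two variables of Corollary 5.5.
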